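# Lobe Halving: Fixed Budget Best Beam Identification in Multimodal Bandits via the Energy of the Main Lobe

Claude

*Autonomous unpublished manuscript*

**Abstract**— Side lobes and reflected paths give the received signal strength of a millimeter wave codebook many peaks, so guarantees that assume unimodality do not apply. We study fixed-budget identification of the best of $K$ beams for arbitrary mean profiles $\mu$. We introduce the complexity $H=\sum_{k\ne k^*}1/E(\mu_k)$, where $E(\theta)$ is the sum of the squared heights of the main lobe above level $\theta$. It never exceeds the usual sum of inverse squared gaps and can be smaller by a factor $K/\mathrm{polylog}\,K$. For beams on a line and sub-Gaussian noise, our algorithm, Lobe Halving (LH), has error exponent $\Omega(1/(H\log K))$ without any knowledge of the profile. For means in $[0,1]$, a variant reaches error $\delta\le1/2$ with $H\,\mathrm{polylog}(K)\log(1/\delta)$ pilots, whatever the number of peaks. For Gaussian noise, the minimax exponent is $\Theta(1/(h\log K))$ over $\{H\le h\}$ and $\Theta(1/H(\mu))$ over an explicit neighborhood of each profile $\mu$. Finally, for a general family of lobe shapes, the exponent $1/H$ is attainable up to polylogarithmic factors if and only if the family satisfies a covering inequality with polylogarithmic constants.

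**Index Terms**— mmWave, beam alignment, multimodal bandits, pure exploration, fixed budget

## I. INTRODUCTION

A millimeter wave (mmWave) transmitter must choose one of $K$ narrow beams from a fixed number $T$ of noisy pilots. Ghosh, Hanawal and Zlatanov [1] model this as a pure exploration bandit whose means are unimodal in the beam index. Their algorithm UB3 errs with probability $O(\log K\,e^{-cT\Delta^2})$, where $\Delta$ is the smallest gap between adjacent beams. They leave guarantees for multimodal profiles as future work.

That case arises whenever reflections or side lobes are visible, and at first sight it leaves no structure to exploit. Once a second peak is allowed, any beam could be an isolated spike above all the others. A procedure that must certify its answer therefore has to examine every beam, as in an unstructured bandit.

A fixed-budget procedure does not have to certify, and we show that it can still exploit the shape of the main lobe. Noise can conceal a wide lobe only by concealing a fixed share of its energy. As a result, the squared gap of each competing beam can be replaced by the energy of the main lobe above that beam. The competitors may be arranged in any way.

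Our contributions are as follows.

- We propose Lobe Halving (LH). On a line, with sub-Gaussian noise, its error exponent is $\Omega(1/(H\log K))$ on every profile with a unique best beam (Theorem 1).
- For means in $[0,1]$, a subsampled version has error $O(\log K)\exp(-T/(H\,\mathrm{polylog}\,K))$ at every budget, including $T\ll K$ (Theorem 2).
- For Gaussian noise on a line, we determine the local and the global minimax exponents up to universal constants. Both lower bounds need only two peaks (Theorems 3 and 4).
- For any family of lobe shapes, we show that a covering index $R^*$ controls the loss against the exponent $1/H$. This loss lies between $cR^*$ and $C(R^*)^3\log K$ (Theorem 5). The index is bounded for the rectangular lobes of planar arrays.

### A. Related Work

Write $\mu_{(1)}>\mu_{(2)}\ge\dots\ge\mu_{(K)}$ for the sorted means, and let
$$H_1=\sum_{k\ge2}(\mu_{(1)}-\mu_{(k)})^{-2},\qquad H_2=\max_{k\ge2}k\,(\mu_{(1)}-\mu_{(k)})^{-2}.$$
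Successive Rejects [2] and Sequential Halving [3] guarantee an exponent of order $1/(H_2\log K)$. The authors of [4] show that a logarithmic loss against $1/H_1$ is unavoidable. LH uses the halving schedule of [3], and the instance in Theorem 4 is a variant of the construction in [4].

The unimodal guarantees in [1], [5] build on line search [6] and depend on $\Delta$. The authors of [7] treat unimodal bandits at fixed confidence. The authors of [8] convert that guarantee to a fixed budget, with a complexity that includes an additive $K$. Multimodal profiles have been studied for cumulative regret in [9], [10].

Optimistic tree search also assumes regularity only near the maximum; see [11] and its references. It bounds simple regret through a smoothness envelope and a count of near-optimal cells. The authors of [12] use piecewise smoothness and multi-fidelity probes. We need no smoothness envelope, observe one beam at a time, and obtain tight error exponents.

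That finding a good arm can be cheaper than certifying it appears in [13], and for fixed-budget identification with advice in [14]. Hedging over subsampling rates is the idea behind Hyperband [15]. Our covering inequality is the halo condition from the theory of maximal functions [16]. To our knowledge, the complexity $H$ and its link to this condition are new.

Sec. II gives the model, and Sec. III defines the complexity. Sec. IV presents LH, and Sec. V states the bounds. Sec. VI compares them with earlier guarantees, and Sec. VII concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

There are $K\ge2$ beams, indexed by $[K]=\{1,\dots,K\}$. A pilot on beam $k$ returns an independent 1-sub-Gaussian reward with mean $\mu_k$, as in [1]. We call $\mu\in\mathbb R^K$ the *profile* and assume that it has a unique maximizer $k^*$. All lower bounds use $\mathcal N(\mu_k,1)$ rewards.

The geometry of the codebook is a known family $\mathcal B$ of nonempty subsets of $[K]$ that contains all singletons. For a linear array, $\mathcal B$ consists of the intervals, and we say that the beams lie *on a line*. For a planar array or a set of transmit–receive beam pairs, it consists of the axis-parallel boxes of a grid. The choice of $\mathcal B$ places no restriction on $\mu$.

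A profile on a line has *at most two peaks* if each set $\{k:\mu_k>\theta\}$ is a union of at most two intervals. The letters $c,C$ denote positive universal constants, and $\log$ is the natural logarithm.

## III. MAIN LOBE AND CORRESPONDING COMPLEXITY

### A. Lobe Energy

A *lobe* of $\mu$ is a vector $f\in[-\infty,\infty)^K$ such that $f\le\mu$, $f_{k^*}=\mu_{k^*}$, and every nonempty set $\{f>\theta\}$ belongs to $\mathcal B$. Let $s(f)$ be its number of finite entries. Define
$$E_f(\theta)=\sum_k(f_k-\theta)_+^2,\qquad H_f=\sum_{k\ne k^*}\frac1{E_f(\mu_k)},\qquad H(\mu)=\inf_fH_f.\tag{1}$$
The lobe supported on $k^*$ alone gives $H_f=H_1$. Hence $H\le H_1$.

On a line there is a largest lobe, the *main lobe*. Its value at $k$ is the minimum of $\mu$ over the beams from $k$ to $k^*$. It attains the infimum in (1), and we write $E$ for its energy.

Let $W_\mu(\theta)$ be the length of the longest interval containing $k^*$ on which $\mu>\theta$, or $0$ if there is none. Then
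$$E(\theta)=\int_\theta^\infty2(t-\theta)W_\mu(t)\,dt.\tag{2}$$
For example, suppose $s$ consecutive beams including $k^*$ exceed $\theta+a$. Then each side-lobe beam below $\theta$ contributes at most $1/(sa^2)$ to $H$.

### B. Covering Inequality

For $\varepsilon\in(0,1)$, the *closure* of $S\subseteq[K]$ is
$$\mathrm{cl}_\varepsilon(S)=\bigcup\{B\in\mathcal B:\ |B\setminus S|\le\varepsilon|B|\}.$$
For an integer $\Phi\ge1$, we call $(\varepsilon,\Phi)$ a *covering pair* if $|\mathrm{cl}_\varepsilon(S)|\le\Phi|S|$ for all $S$. The next lemma is classical.

**Lemma 1.** The pair $(3/4,8)$ is a covering pair for intervals. Boxes in a $d$-dimensional grid have a covering pair $(3/4,\Phi_d)$, where $\Phi_d$ depends only on $d$.

*Proof.* Consider the intervals in which $S$ has density at least $\rho$. A minimal subfamily with the same union covers no point three times. The union therefore has size at most $2|S|/\rho$. Taking $\rho=1/4$ proves the first claim.

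For boxes, we induct on $d$, for all $\rho$. Let $S'$ be the union of the segments in direction 1 in which $S$ has density at least $\rho/2$. Then $|S'|\le4|S|/\rho$. If $S$ has density at least $\rho$ in $I\times B'$, at least a fraction $\rho/2$ of the rows $I\times\{z\}$ lie in $S'$. So $S'$ has density at least $\rho/2$ in every slice $\{x\}\times B'$ with $x\in I$. Apply the induction hypothesis to $S'$ in each hyperplane. ∎

## IV. PROBLEM FORMULATION AND PROPOSED ALGORITHM

### A. Problem Formulation

For each budget $T$, a policy sends at most $T$ pilots, adaptively and possibly at random, and outputs a beam $\hat k$. Its error probability is $\mathrm{err}_T(\mu)=\Pr_\mu(\hat k\ne k^*)$. Its *exponent* on $\mu$ is
$$\liminf_{T\to\infty}-T^{-1}\log\mathrm{err}_T(\mu).$$
The *minimax exponent* of a class of profiles is the supremum of the exponents that one policy can guarantee throughout the class.

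### B. Proposed Algorithm

LH has an integer parameter $D\ge4$, specified below. Let $L\ge0$ be the least integer with $K\le D2^L$. Then $2^L+1\le K$ and $L+1\le U$, where $U=\lceil\log_2K\rceil$.

Batch $j$ receives a share $w_j$ of the budget. The weights are *admissible* if they are positive, sum to at most 1, and satisfy $w_j\le\frac32w_{j-1}$. The *default weights*
$$w_j=\frac1{2(L+1)}+2^{-j-2},\qquad 0\le j\le L,$$
are admissible.

**ALGO 1: Lobe Halving (LH)**

1. **Input:** $T$, $\mathcal B$, $\varepsilon$, $D$ and admissible weights. Set $A_L=[K]$.
2. **For** $j=L,L-1,\dots,1$:
   - *Beam sampling:* sweep $A_j$ to obtain a marked set $S_j\subseteq A_j$.
   - *Beam elimination:* set $A_{j-1}=A_j\cap\mathrm{cl}_\varepsilon(S_j)$.
3. *Beam output:* send $\lfloor w_0T/D\rfloor$ pilots on each beam of $A_0$, and output the one with the largest average.

We use two kinds of sweep. Write $m=2^j$.

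*Full sweep.* Take a covering pair $(\varepsilon,\Phi)$ and $D=4\Phi$. Send $\lfloor w_jT/(Dm)\rfloor$ pilots on each beam of $A_j$. Mark the $2m$ beams with the largest averages.

*Sparse sweep (on a line).* Take $\varepsilon=3/4$ and $D=192U$. For each $\ell\in\{1,2,4,\dots,m\}$, do the following.

- Cut the ordered list $A_j$ into cells of $\ell$ consecutive entries, ignoring a final incomplete cell.
- Independently choose a uniformly random representative in each cell, and send $\lfloor w_jT\ell/(UDm)\rfloor$ pilots on it.
- Mark all beams in the $12m/\ell$ cells with the largest averages.

Each average uses fresh pilots, and an empty average is $0$. Ties are broken arbitrarily. If there are fewer items than marks, all items are marked.

A full sweep has $|\mathrm{cl}_\varepsilon(S_j)|\le2\Phi m$, and a sparse sweep has $|\mathrm{cl}_\varepsilon(S_j)|\le8\cdot12mU$. Both bounds equal $Dm/2$. Hence $|A_j|\le D2^j$ always, and the budget is respected.

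**Remark 1.** Sequential Halving discards the best beam when that beam alone looks poor. LH retains it as long as some lobe shape containing it is sufficiently marked. The surviving set can have many separate pieces, so LH never commits to a single peak.

## V. BOUNDS ON THE ERROR PROBABILITY

### A. Upper Bounds on the Error Probability of LH

For a lobe $f$, put
$$r_f=\min_{0\le j\le L}w_j2^{-j}E_f(\mu_{(2^j+1)}).$$
The beams of ranks $2,\dots,2^j+1$ contribute at least $2^j/E_f(\mu_{(2^j+1)})$ to $H_f$. The default weights therefore give
$$r_f\ge\frac1{2(L+1)H_f}.\tag{3}$$

**Theorem 1.** Run LH with full sweeps, a covering pair $(\varepsilon,\Phi)$ and admissible weights. Suppose that $\mu\in[0,1]^K$, or that $w_jT\ge D2^j$ for all $j$. Then, for every lobe $f$ of $\mu$,
$$\mathrm{err}_T(\mu)\le2(L+1)(eD)^{s(f)}\exp\Big(-\frac{\varepsilon r_fT}{2048D}\Big).\tag{4}$$
In particular, the default weights give an exponent of at least $c\varepsilon/(\Phi H(\mu)\log K)$ on every profile.

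*Proof.* See Appendix B. ∎

The prefactor in (4) is large for very wide lobes. Sparse sweeps remove it, at the cost of logarithmic factors.

**Theorem 2.** Let the beams lie on a line, and let $\mu\in[0,1]^K$. For every $T$, LH with sparse sweeps and default weights satisfies
$$\mathrm{err}_T(\mu)\le3U\exp\Big(-\frac{cT}{H(\mu)\,U^4\log(2U)}\Big).$$

*Proof.* See Appendix C. ∎

### B. Lower Bounds for Multimodal Bandits on a Line

Let $N_\mu(\theta)$ be the number of suboptimal beams with mean above $\theta$. Define the neighborhood
$$\mathcal V(\mu)=\{\mu':\ W_{\mu'}(\theta)\ge W_\mu(\theta)\ \text{ and }\ N_{\mu'}(\theta)\le3N_\mu(\theta)\ \text{ for all }\theta\}.$$
At every level, its members have a main lobe at least as wide as that of $\mu$, and at most three times as many competitors. The positions are free. By (2) and the monotonicity of $1/E$, every member satisfies $H(\mu')\le3H(\mu)$.

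**Theorem 3.** Let $\mu$ be any profile on a line.

(a) For every policy and every $T$, some $\mu'\in\mathcal V(\mu)$ with at most two peaks has
$$\mathrm{err}_T(\mu')\ge\tfrac14\exp(-4T/H(\mu)).$$

(b) LH with full sweeps and weights depending on $\mu$ has exponent at least $c/H(\mu)$ throughout $\mathcal V(\mu)$.

Thus the minimax exponent of $\mathcal V(\mu)$ is $\Theta(1/H(\mu))$.

*Proof.* See Appendix E. ∎

When the profile is unknown, the factor $\log K$ in Theorem 1 is necessary, even if a bound on $H$ is given.

**Theorem 4.** Let the beams lie on a line. For every $h>0$, every policy and every $T$, some $\mu$ with at most two peaks and $H(\mu)\le h$ has
$$\mathrm{err}_T(\mu)\ge\tfrac14\exp\Big(-\frac{96T}{h\log K}\Big).$$
If $h\ge48K$, then $\mu$ can be taken in $[0,1]^K$.

*Proof.* See Appendix F. ∎

**Corollary 1.** On a line, the minimax exponent of $\{\mu\in\mathbb R^K:H(\mu)\le h\}$ is $\Theta(1/(h\log K))$. LH with full sweeps and default weights attains this order for all $h$ at once. The same holds for boxes in a $d$-dimensional grid, with constants depending on $d$.

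*Proof.* Combine Lemma 1 with Theorems 1 and 4. For boxes, place the instances of Theorem 4, with parameter $h/2$, along an axis with at least $K^{1/d}$ beams. Give all other beams a common mean so low that they contribute at most $h/2$ to $H$. ∎

### C. Necessity of the Covering Inequality

Let $R^*(\mathcal B)$ be the least integer $R\ge2$ for which $(R^{-2},R)$ is a covering pair. It exists because $R=K$ qualifies. Let $\kappa(\mathcal B)$ be the infimum of the numbers $\kappa$ for which some policy has exponent at least $1/(\kappa H(\mu))$ on every Gaussian profile.

**Theorem 5.** For every family $\mathcal B$,
$$\frac{R^*(\mathcal B)}{216}\le\kappa(\mathcal B)\le C\,R^*(\mathcal B)^3\log K.$$

*Proof.* See Appendix G. ∎

Hence, along any sequence of families, $\kappa$ is polylogarithmic in $K$ if and only if $R^*$ is.

**Remark 2.** Connectedness of the lobe is not enough. Let $\mathcal B$ consist of the connected subsets of an $n\times n$ grid, and let $2\le R\le\sqrt n/2$. Let $S$ be the first row together with the columns $1,4R+1,8R+1,\dots$. Then $n^2/(4R)\le|S|\le3n^2/(4R)$. Every beam can be joined to $S$ by adding fewer than $4R\le|S|/R^2$ beams. So $\mathrm{cl}_{R^{-2}}(S)$ is the whole grid, and $R^*>K^{1/4}/2$.

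## VI. COMPARISON WITH OTHER PURE EXPLORATION GUARANTEES

Throughout this section, the beams lie on a line and $\mu\in[0,1]^K$.

### A. Recovering the Earlier Bounds

Apply (4) with the default weights and the one-beam lobe. Then $r_f\ge1/(2(L+1)H_2)$, so
$$\mathrm{err}_T\le C\log K\,\exp\big(-cT/(H_2\log K)\big).$$
This is the guarantee of [3], up to constants.

If $\mu$ is unimodal with adjacent gaps at least $\Delta$, then $\mu_{(1)}-\mu_{(2^j+1)}\ge2^{j-1}\Delta$. Hence $r_f\ge\Delta^2/16$ and $\mathrm{err}_T\le C\log K\,e^{-cT\Delta^2}$. This is the guarantee of [1], [5], up to constants, for the same algorithm.

### B. A Nearly Linear Gain

For any $k^*$, let $d_k=1+|k-k^*|$ and $\mu_k=1-\log d_k/\log K$. Then $E(\mu_k)\ge\lfloor d_k/2\rfloor(\log2/\log K)^2$, so $H(\mu)=O(\log^3K)$.

The same bound holds throughout $\mathcal V(\mu)$. For instance, replacing each even $d_k\ge4$ by $d_k/2$ gives a member of $\mathcal V(\mu)$ with $\Theta(K)$ peaks.

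On both profiles, Theorem 2 gives error $\delta\le1/2$ with $\mathrm{polylog}(K)\log(1/\delta)$ pilots. In contrast, $H_1\ge K-1$ and $H_2\ge K$. On the unimodal one, $\Delta^{-2}$ has order $K^2\log^2K$.

### C. Fixed Confidence

No such gain is possible at fixed confidence. Raising any one beam of the unimodal profile above its maximum creates a profile with at most two peaks. By the change-of-measure bound of [17], a procedure that is $\delta$-correct on all such Gaussian profiles needs at least $2H_1\log(1/(2.4\delta))$ pilots on $\mu$ in expectation.

## VII. CONCLUSION

With a fixed budget, the benefit of a wide main lobe survives arbitrary side lobes. On a line, $H$ gives the local and the global minimax exponents up to constants. In other geometries, a covering inequality decides whether this benefit is available.

Our constants are large, and we have not evaluated LH numerically. The best power of $\log K$ in Theorem 2 and the best power of $R^*$ in Theorem 5 remain open.

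## APPENDIX

### A. Two Lemmas for the Upper Bounds

**Lemma 2.** Let $a\ge1$ be an integer. Let $Y_1,\dots,Y_n$, with $n\le Da$, be independent and sub-Gaussian with variance proxy $\tau^2$. Suppose at most $a$ of their means exceed $\theta$. Mark the $2a$ largest $Y_i$.

Let $J$ be a set of $s\ge1$ indices with $\mathbb EY_i\ge\theta+g_i$ and $g_i>0$, and put $G=\sum_{i\in J}g_i^2$. Then, for $\varepsilon\in(0,1)$,
$$\Pr\Big(\sum_{i\in J\text{ unmarked}}g_i^2\ge\varepsilon G\Big)\le2(eD)^s\exp\Big(-\frac{\varepsilon G}{16\tau^2}\Big).$$

*Proof.* Put $\xi_i=Y_i-\mathbb EY_i$ and $\eta^2=\varepsilon G/(4s)$. Let $\mathcal E$ be the event that at least $a$ indices have $\xi_i>\eta$. Then
$$\Pr(\mathcal E)\le\binom na e^{-a\eta^2/(2\tau^2)}\le\big(eD\,e^{-\eta^2/(2\tau^2)}\big)^a.$$
Since $s\le a$ and $\Pr(\mathcal E)\le1$, we may replace the outer power $a$ by $s$. This gives $\Pr(\mathcal E)\le(eD)^se^{-\varepsilon G/(8\tau^2)}$.

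Outside $\mathcal E$, fewer than $2a$ variables exceed $\theta+\eta$, and all of them are marked. So each unmarked $i\in J$ has $g_i\le\eta+|\xi_i|$. The event in the lemma then implies
$$\sqrt{\varepsilon G}\le\eta\sqrt s+\|\xi_J\|_2,$$
that is, $\|\xi_J\|_2^2\ge\varepsilon G/4$. Sub-Gaussianity gives $\mathbb E\exp(\xi_i^2/(4\tau^2))\le\sqrt2$. By Markov's inequality, the last event has probability at most $2^{s/2}e^{-\varepsilon G/(16\tau^2)}$. ∎

Later batches need the neighbors of $k^*$ as well as $k^*$ itself. We therefore track a shrinking part of the lobe.

Fix a lobe $f$ and write $r=r_f$. The function $E_f$ is continuous and strictly decreasing on $(-\infty,\mu_{(1)}]$, and it vanishes at $\mu_{(1)}$. Define $\theta_j$ and $J_j$ by
$$E_f(\theta_j)=2^jr/w_j,\qquad J_j=\{f>\theta_j\}.$$
The definition of $r$ gives $\mu_{(2^j+1)}\le\theta_j<\mu_{(1)}$. So at most $2^j$ beams have mean above $\theta_j$.

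Admissibility gives $E_f(\theta_{j-1})\le\frac34E_f(\theta_j)$. Hence $\theta_{j-1}>\theta_j$ and $k^*\in J_{j-1}\subseteq J_j$. For $j\ge1$, define
$$g^j=(f-\theta_j)_+-(f-\theta_{j-1})_+,\qquad F_j=\{J_j\subseteq A_j,\ J_{j-1}\not\subseteq A_{j-1}\}.$$
The vector $g^j$ is positive on $J_j$ and zero elsewhere, and $\mu\ge\theta_j+g^j$ on $J_j$.

**Lemma 3.** For either sweep, the following hold.

(i) $\|g^j\|_2^2\ge2^jr/(64w_j)$.

(ii) On $F_j$, every nonempty set $B=\{g^j>t\}$ with $t\ge0$ satisfies $|B\setminus S_j|>\varepsilon|B|$.

(iii) If $\mu\in[0,1]^K$ or $w_0T\ge D$, then
$$\mathrm{err}_T(\mu)\le\sum_{j=1}^L\Pr(F_j)+\min\{1,De^{-rT/(8D)}\}.$$

*Proof.* (i) By the triangle inequality,
$$\|g^j\|_2\ge\sqrt{E_f(\theta_j)}-\sqrt{E_f(\theta_{j-1})}\ge(1-\sqrt3/2)\sqrt{E_f(\theta_j)},$$
and $1-\sqrt3/2>1/8$.

(ii) Such a set equals $\{f>\theta_j+t\}$ with $\theta_j+t<\theta_{j-1}$. It therefore belongs to $\mathcal B$ and contains $J_{j-1}$. If $|B\setminus S_j|\le\varepsilon|B|$, then $J_{j-1}\subseteq A_j\cap\mathrm{cl}_\varepsilon(S_j)$, which contradicts $F_j$.

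(iii) We have $J_L\subseteq A_L$. If no $F_j$ occurs, then $k^*\in A_0$. Moreover,
$$(\mu_{(1)}-\mu_{(2)})^2=E_f(\mu_{(2)})\ge r/w_0.$$
If $w_0T\ge D$, each beam of $A_0$ receives at least $w_0T/(2D)$ pilots. Each rival then ties or beats $k^*$ with probability at most $e^{-rT/(8D)}$. Otherwise $\mu\in[0,1]^K$, so $rT\le w_0T<D$ and the minimum equals 1. ∎

### B. Proof of Theorem 1

Suppose first that $w_jT<D2^j$ for some $j$. Then $\mu\in[0,1]^K$, so $E_f(\mu_{(2^j+1)})\le s(f)$ and $rT\le Ds(f)$. The right side of (4) then exceeds 1.

Otherwise, the averages in batch $j$ have variance proxy $\tau^2\le2D2^j/(w_jT)$. On $F_j$, Lemma 3(ii) gives
$$\sum_{k\notin S_j}(g^j_k)^2=\int_0^\infty2t\,|\{g^j>t\}\setminus S_j|\,dt\ge\varepsilon\|g^j\|_2^2.$$
Condition on a history with $J_j\subseteq A_j$. Apply Lemma 2 with $a=2^j$, $\theta=\theta_j$ and $J=J_j$. With Lemma 3(i), this yields
$$\Pr(F_j)\le2(eD)^{s(f)}\exp\big(-\varepsilon rT/(2048D)\big).$$
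Lemma 3(iii) now proves (4). For the exponent, let $T\to\infty$, use (3), and optimize over $f$. ∎

### C. Proof of Theorem 2

Let $f$ be the main lobe. Fix $j\ge1$, put $m=2^j$ and $g=g^j$, and condition on a history with $J_j\subseteq A_j$.

**Step 1: Choice of a level.** The vector $g$ has at most $m$ positive entries $g_{(1)}\ge g_{(2)}\ge\cdots$, all at most 1. Hence
$$\|g\|_2^2\le(1+\log m)\max_i i\,g_{(i)}^2\le U\max_i i\,g_{(i)}^2.$$
So there is $\gamma\in(0,1]$ for which $I=\{g\ge\gamma\}$ satisfies $|I|\gamma^2\ge\|g\|_2^2/U$. The set $I$ is an interval contained in $A_j$, and $|I|\le m$. By Lemma 3(ii), less than a quarter of $I$ is marked on $F_j$. Put
$$\rho=\frac{w_jT}{UDm},\qquad b=128\log(eD),\qquad x=\rho|I|\gamma^2.$$
Lemma 3(i) gives $x\ge rT/(64U^2D)$.

**Step 2: Choice of a cell length.** Assume $x\ge8b$. Let $\ell\ge1$ be the least power of two with $\rho\ell\gamma^2\ge b$. If $\ell>1$, minimality gives
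$$\ell<2b|I|/x\le|I|/4.\tag{5}$$
Thus the sweep uses the length $\ell$. Whether or not $\ell=1$, the cells contained in $I$ cover at least half of $I$. Their number $s$ is therefore at least $|I|/(2\ell)$. On $F_j$, fewer than half of them are marked.

Also $\rho\ell\ge b\ge1$, so the averages at this length have variance proxy at most $2/(\rho\ell)$.

**Step 3: The representatives.** Put $a=6m/\ell$, and let $X$ count the representatives with mean above $\theta_j$. If $\ell=1$, then $X\le m\le a$.

If $\ell>1$, then $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le m/\ell$. The Chernoff bound and (5) give
$$\Pr(X>a)\le(e/6)^a\le2^{-3x/b}\le e^{-x/b}.$$

**Step 4: The noise.** Condition on representatives with $X\le a$. Apply Lemma 2 with fraction $1/2$, with $J$ the cells inside $I$, and with all heights equal to $\gamma$. The conditional probability of $F_j$ is at most
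$$2\exp\Big(s\log(eD)-\frac{s\rho\ell\gamma^2}{64}\Big)\le2\exp\Big(-\frac{s\rho\ell\gamma^2}{128}\Big)\le2e^{-x/256}\le2e^{-x/b}.$$

**Step 5: Conclusion.** Steps 3 and 4 show that $\Pr(F_j)\le3e^{-x/(8b)}$. This bound is trivial when $x<8b$, so it always holds.

For the last term in Lemma 3(iii), use $\min\{1,De^{-z}\}\le3e^{-z/\log(eD)}$ for $z\ge0$. We obtain
$$\mathrm{err}_T(\mu)\le3(L+1)\exp\Big(-\frac{rT}{512U^2Db}\Big).$$
Finally, substitute (3), $L+1\le U$, $D=192U$ and $b\le C\log(2U)$. ∎

### D. A Change of Measure

All three lower bounds use the following form of the standard argument in [4], [17].

**Lemma 4.** Let $Y\subseteq[K]$. For $y\in Y$, let $\mu^y$ be a profile with best beam $y$, and let $h_y>0$. Let $\pi$ be a probability vector on $Y$ with all entries at most $1/2$. Suppose that some $\nu\in\mathbb R^K$ satisfies
$$\sum_y\pi_yh_y(\mu^y_k-\nu_k)^2\le v\quad\text{for every beam }k.$$
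Then, for every policy and every $T$, some $y$ has $\mathrm{err}_T(\mu^y)\ge\frac14e^{-2vT/h_y}$.

*Proof.* Run the policy on Gaussian rewards with means $\nu$, and let $t_k$ be the expected number of pilots on beam $k$. The divergence from this experiment to the one with means $\mu^y$ is
$$\mathrm{KL}_y=\tfrac12\sum_kt_k(\mu^y_k-\nu_k)^2.$$
Hence $\sum_y\pi_yh_y\mathrm{KL}_y\le vT/2$.

At most one $y$ has $\Pr_\nu(\hat k=y)>1/2$. The others have total $\pi$-mass at least $1/2$, so one of them satisfies $h_y\mathrm{KL}_y\le vT$. For this $y$, data processing applied to $\{\hat k\ne y\}$ gives
$$\mathrm{KL}_y\ge\tfrac12\log\big(1/\mathrm{err}_T(\mu^y)\big)-\log2.$$
Rearranging proves the claim. ∎

### E. Proof of Theorem 3

**Step 1: The instances.** Let $f_1>f_2\ge\dots\ge f_K$ be the sorted values of the main lobe. Then $f_1=\mu_{(1)}$ and $f_i\le\mu_{(i)}$. Take the reference
$$\nu=(\mu_{(2)},\mu_{(2)},\mu_{(3)},\dots,\mu_{(K)}).$$
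Obtain $\mu^1$ from $\nu$ by raising beam 1 to $f_1$. For $2\le y\le\lfloor K/2\rfloor+1$, place the top of the lobe on the slope of $\nu$:
$$\mu^y_k=\begin{cases}\max\{\nu_k,f_{k-y+1}\},&y\le k\le2y-2,\\ \nu_k,&\text{otherwise.}\end{cases}$$
The profile $\mu^y$ has best beam $y$. It is nonincreasing on $[1,y-1]$ and on $[y,K]$, so it has at most two peaks.

**Step 2: Membership in $\mathcal V(\mu)$.** The profile $\mu^1$ is the decreasing rearrangement of $\mu$, so it lies in $\mathcal V(\mu)$. Now let $y\ge2$. Fix $\theta$, and put $n=|\{k:\mu_k>\theta\}|\ge W_\mu(\theta)$.

If $\theta\ge\mu_{(y)}$, at most $y-1$ values $f_i$ exceed $\theta$, and all of them were placed consecutively from position $y$. If $\theta<\mu_{(y)}$, then $\mu^y>\theta$ on the interval $[1,n]$, which contains $y$. In both cases $W_{\mu^y}(\theta)\ge W_\mu(\theta)$.

If $\theta\ge\mu_{(2)}$, then $N_{\mu^y}(\theta)=0$. Otherwise $n\ge2$, and
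$$N_{\mu^y}(\theta)\le n+(n-1)\le3(n-1)=3N_\mu(\theta).$$

**Step 3: The prior.** Put $a_y=1/E(\mu_{(2y-2)})$ for $y\ge2$, and $a_1=a_2$. Let $Z=\sum_ya_y$ and $\pi_y=a_y/Z$. The terms $1/E(\mu_{(k)})$ are nonincreasing in $k$. Therefore $\pi_y\le1/2$ and $Z\ge H(\mu)/2$.

A beam $k\ge2$ is changed only if $y\le k\le2y-2$, and then $a_y\le1/E(\mu_{(k)})$. Different values of $y$ place different entries $f_i$ at $k$. Hence
$$\sum_y\pi_y(\mu_k^y-\nu_k)^2\le\frac1{Z\,E(\mu_{(k)})}\sum_i(f_i-\mu_{(k)})_+^2=\frac1Z.$$
For $k=1$, the sum equals $\pi_1(\mu_{(1)}-\mu_{(2)})^2=1/Z$. Lemma 4 with $h_y=1$ and $v=2/H(\mu)$ proves (a).

**Step 4: Matching weights.** Write $H=H(\mu)$ and $p_j=2^j/E(\mu_{(2^j+1)})$. The number $p_0$ is the contribution of rank 2 to $H$. For $j\ge1$, the ranks $2^{j-1}+2,\dots,2^j+1$ contribute at least $p_j/2$. Thus $p_0\le H$ and $\sum_jp_j\le2H$. Setting $q_j=4p_{(j-2)_+}$ gives $\sum_{j=0}^Lq_j\le16H$.

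Let $\mu'\in\mathcal V(\mu)$ have main-lobe energy $E'$. By (2), $E'\ge E$. With $m=2^{(j-2)_+}$, we have
$$N_{\mu'}(\mu_{(m+1)})\le3(m-1)<2^j.$$
So $\mu'_{(2^j+1)}\le\mu_{(m+1)}$, and hence $2^j/E'(\mu'_{(2^j+1)})\le q_j$. The weights
$$w_j=\frac1{48H}\sum_{l=j}^L(2/3)^{l-j}q_l$$
are admissible and satisfy $w_j/q_j\ge1/(48H)$. Theorem 1, applied to the main lobe of $\mu'$, proves (b). ∎

### F. Proof of Theorem 4

Put $a=\sqrt{12/h}$ and $\nu_k=-a\sqrt k$. For $y\in[K]$, obtain $\mu^y$ from $\nu$ by raising beam $y$ to $a\sqrt y$. This profile has at most two peaks. Let $E$ be its main-lobe energy.

Every $k\ne y$ has $E(\nu_k)\ge a^2y$. If $k>4y$, the interval $[1,\lfloor k/4\rfloor]$ contains $y$ and has at least $k/8$ beams. All its means are at least $-a\sqrt k/2$, so $E(\nu_k)\ge a^2k^2/32$. Therefore
$$H(\mu^y)\le\frac{4y}{a^2y}+\frac{32}{a^2}\sum_{k>4y}k^{-2}\le\frac{12}{a^2}=h.$$

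Take $\pi_y=1/(Z\max\{y,2\})$, where $Z=\sum_{y\le K}1/y-1/2\ge\log K$. Then $\pi_y\le1/2$, and for every $k$,
$$\sum_y\pi_y(\mu^y_k-\nu_k)^2=4a^2k\,\pi_k\le\frac{48}{h\log K}.$$
Apply Lemma 4 with $h_y=1$. All means lie in $[-a\sqrt K,a\sqrt K]$, so adding $1/2$ places them in $[0,1]$ when $h\ge48K$. ∎

### G. Proof of Theorem 5

The upper bound is Theorem 1 with $\varepsilon=(R^*)^{-2}$ and $\Phi=R^*$. For the lower bound, suppose first that $R^*\ge3$. Put $R=R^*-1$ and $\varepsilon=R^{-2}$.

**Step 1: A set with a large closure.** Some set $S$ of size $m\ge1$ has $|\mathrm{cl}_\varepsilon(S)|>Rm$. Every $B\in\mathcal B$ with $|B\setminus S|\le\varepsilon|B|$ has $|B\setminus S|\le\varepsilon m/(1-\varepsilon)\le m$.

Add such sets to $S$ one at a time, until the union $X$ first has more than $Rm$ elements. Then $|X|\le2Rm$. The set $Y=X\setminus S$ has $|Y|\ge\max\{2,Rm/2\}$.

For each $y\in Y$, choose an added set $B_y$ containing $y$, and put $b_y=|B_y|$. Since $y\notin S$, we have $b_y\ge R^2$.

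**Step 2: Removing shared beams.** Let $\pi$ be uniform on $Y$. For $k\in Y$, define
$$q_k=\sum_y\pi_y\mathbf 1\{k\in B_y\}/b_y.$$
Then $\sum_{k\in Y}q_k\le\varepsilon$. Hence $S'=S\cup\{k\in Y:q_k>\varepsilon/m\}$ has at most $2m$ elements.

**Step 3: The instances.** Let $\nu$ equal $1$ on $S'$, $0$ on $X\setminus S'$, and $-\sqrt K$ outside $X$. Obtain $\mu^y$ by setting the means on $B_y$ to 1 and then raising beam $y$ to $1+\sqrt{b_y/R}$.

The vector equal to $\mu^y$ on $B_y$ and to $-\infty$ elsewhere is a lobe. There are at most $3m$ competitors at level 1, at most $2Rm$ at level 0, and at most $K$ at level $-\sqrt K$. So
$$H(\mu^y)\le\frac{3m}{b_y/R}+\frac{2Rm}{b_y}+\frac K{Kb_y}\le\frac{6Rm}{b_y}.$$

**Step 4: Conclusion.** We have
$$(\mu^y_k-\nu_k)^2\le\mathbf 1\{k\in B_y\setminus S'\}+\frac{4b_y}R\mathbf 1\{k=y\}.$$
Thus, for every $k$,
$$\sum_y\pi_yH(\mu^y)(\mu^y_k-\nu_k)^2\le6Rm\Big(\frac\varepsilon m+\frac4{R|Y|}\Big)\le\frac{54}R\le\frac{108}{R^*}.\tag{6}$$

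If $R^*=2$, take instead $Y=\{1,2\}$ with the uniform prior. Let $\nu$ be $0$ on $Y$ and $-\sqrt K$ elsewhere, and obtain $\mu^y$ by raising beam $y$ to 1. Then $H(\mu^y)\le2$, so the left side of (6) is at most $1\le108/R^*$.

In either case, apply Lemma 4 with $h_y=H(\mu^y)$. For each $T$, some $y$ has
$$\mathrm{err}_T(\mu^y)\ge\tfrac14\exp\Big(-\frac{216T}{R^*H(\mu^y)}\Big).$$
Since $Y$ is finite, one $y$ satisfies this for infinitely many $T$. The exponent on that profile is at most $216/(R^*H(\mu^y))$. ∎
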